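# Optimal Rates and a Computational Barrier for Sparse Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a vector $w^*\in\mathbb R^d$ from $n$ responses $y_i=\langle w^*,x_i\rangle+\epsilon_i\langle f^*,x_i\rangle$, where $x_i$ and $\epsilon_i$ are standard Gaussian and $f^*$ is unknown. This is a basic model of *heteroscedastic regression*. When $n$ is somewhat larger than $d$, the optimal squared error is known to be $\|f^*\|^2(1/n+d^2/n^2)$ up to logarithmic factors, far below that of least squares.

We treat the case where $w^*$ is $s$-sparse and $n$ may be much smaller than $d$. Let $m=s\log(ed/s)$. If $f^*$ is also $s$-sparse, we prove that the minimax squared error is of order $\|f^*\|^2(1/n+m^2/n^2)$. Taking $s=d$ removes all logarithmic factors from the known result. If $f^*$ is unrestricted and $d\gtrsim n$, the second term grows by a factor of order exactly $\log^2(en/m)$.

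Our algorithm, *Anchored Windowed Iterative Thresholding* (AnWIT), attains these rates in polynomial time once $n\gtrsim\min\{s^2\log d,d\}$. If the entries of $f^*$ decay according to a power law, $n\gtrsim m$ suffices.

Finally, we show that this threshold is necessary for statistical query algorithms, up to logarithmic factors. Below it, they need superpolynomially many queries to improve on the ordinary rate $s/n$ by more than a polylogarithmic factor, although the minimax rate is about its square.

## I. Introduction

### A. Motivation

Suppose that we observe $n$ independent samples from the model

$$y=\langle w^*,x\rangle+\epsilon\,\langle f^*,x\rangle,\qquad x\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,1),\tag{1}$$

with $\epsilon$ independent of $x$, and wish to estimate $w^*$. We write $\sigma=\|f^*\|>0$ for the noise level and $v=f^*/\sigma$ for the *noise direction*. Neither is known.

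Model (1) describes labels whose reliability depends on the input [1], [2]. Samples close to the hyperplane $v^\perp$ are almost noiseless, so an estimator that exploits them can do much better than least squares. Baby, Das, Nagaraj and Netrapalli [2] showed that the squared error drops from $\sigma^2d/n$ to $\sigma^2(1/n+d^2/n^2)$, up to logarithmic factors. Their algorithm alternately refines estimates of $w^*$ and $f^*$, and it needs more than $d$ samples.

In high dimensions one usually assumes that $w^*$ is $s$-sparse. Standard methods then have squared error of order $\sigma^2m/n$, where

$$m=s\log(ed/s).$$

This leads to the following question.

> ***Challenge:*** *Does the fast rate survive when $w^*$ is sparse and $n\ll d$? If so, can an efficient algorithm attain it?*

There are three obstacles.

1. If $f^*$ is dense, it cannot be estimated from $n\ll d$ samples. Weighted least squares is then unavailable.
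2. If $f^*$ is sparse, estimating it is a form of sparse phase retrieval, for which known efficient methods need about $s^2$ samples.
3. The low-noise samples lie near $v^\perp$, so their design is nearly singular along $v$.

### B. Our contributions

We answer both parts of the challenge. Table I summarizes the upper bounds.

1. We determine the minimax rate up to constants for $n\ge Cm$. It is $\sigma^2(1/n+m^2/n^2)$ when $f^*$ is $s$-sparse. For arbitrary $f^*$ and $d\ge Cn$, it is $\sigma^2(1/n+(m/n)^2\log^2(en/m))$. The inability to learn the variance function therefore costs only a logarithmic factor.

2. We attain both rates in polynomial time when $n\ge C\min\{s^2\log(ed),d\}$. No lower bound on the nonzero coefficients is needed. For $s=d$, this gives the exact order of the risk in the setting of [2].

3. We prove that for $m\ll n\ll\min\{s^2,d\}$, efficient statistical query (SQ) algorithms cannot beat $\sigma^2s/n$ by more than a polylogarithmic factor. For $d\ge s^3$, we also prove a low-degree testing bound at the scale $\sigma^2m/n$.

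To our knowledge, these are the first fast rates for (1) with $n<d$, and the first computational lower bounds for it.

**Table I.** Guarantees for model (1), with constants omitted.

| Method | Samples | Squared error$/\sigma^2$ | Assumption on $f^*$ | Time |
|---|---|---|---|---|
| Hard thresholding [3] | $m$ | $m/n$ | none | polynomial |
| Baby et al. [2] | $\tilde O(d)$ | $\tilde O(1/n+d^2/n^2)$ | none | polynomial |
| AnWIT | $\min\{s^2\log(ed),d\}$ | $1/n+(m/n)^2\log^2(en/m)$ | none | polynomial |
| AnWIT | $m$ | same as above | power-law decay | polynomial |
| Joint AnWIT | $\min\{s^2\log(ed),d\}$ | $1/n+m^2/n^2$ | $s$-sparse | polynomial |
| Either, exhaustive start | $m$ | respective rates | none; $s$-sparse | exponential |

### C. Techniques

***Windowed residuals.*** We do not try to identify the low-noise samples from their covariates. We instead average the covariates of the samples whose current residuals lie in a narrow window, with weights that are odd in the residual. If the current error is $\Delta$, the mean of this statistic is close to $(I-vv^\top)\Delta$. Its variance shrinks with the window. Narrowing the window as the error falls produces the fast rate.

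***A coarse anchor.*** The windowed statistic misses the component of $\Delta$ along $v$. We supply that component by a one-dimensional least squares step along a vector $u$, at a cost of only $1/n$ in squared error. The combined update acts approximately as $I-vv^\top+uu^\top$. It contracts as soon as $uu^\top$ approximates $vv^\top$ to *constant* accuracy on sparse vectors. We call such a vector $u$ an anchor.

***Lower bounds.*** Finding an anchor is the only expensive step. Our hard instances take $w^*$ to be a small multiple of $f^*$, so that any accurate estimate of $w^*$ reveals the noise direction. For the minimax bounds, we control mutual information by the increase in entropy when the noise is smoothed.

### D. Paper organization

Section II discusses related work and Section III fixes notation. Sections IV and V present the algorithms for arbitrary and for sparse noise directions. Section VI states the lower bounds, and Section VII concludes. Proofs are in the appendices.

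## II. Related work

Model (1) was studied by Chaudhuri, Jain and Natarajan [1]. The closest work to ours is [2], which discovered the fast rate in the dense case. Earlier work on sparse heteroscedastic regression includes [7], [8], which estimate the mean and the variance under other variance models. Compton and Schramm [9] give algorithms and SQ lower bounds for regression with labels of unknown quality, with rates that depend polynomially on the ambient dimension.

Several of our tools are known. Our windowed score is the one used in modal regression [10], and gradually shrinking such a window is a familiar device in robust regression [11]. Fast rates for singular noise densities are classical [12]. Our initialization uses diagonal thresholding [4]. The observation that a rough support estimate suffices, because every missed coordinate is small, comes from sparse phase retrieval [5], [6]. Jagatap and Hegde [6] also use it to reduce the sample size under power-law decay.

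Our computational bounds use the SQ framework of [13], the low-degree framework surveyed in [14], and the Hermite expansion for single-index models of [15]. Tradeoffs between first- and second-order information in sparse single-index models appear in [16]. Kelner et al. [17] connect sparse regression to sparse PCA when the design itself has a nearly singular direction. Here the design is isotropic, and the noise creates such a direction.

## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The restrictions $a_T$ and $B_{TT}$ of a vector and a symmetric matrix to $T\subseteq[d]$ are padded with zeros. Define

$$\|a\|_{(k)}=\max_{|T|\le k}\|a_T\|,\qquad \|B\|_{(k)}=\max_{|T|\le k}\|B_{TT}\|.$$

The map $H_s$ keeps the $s$ entries of largest magnitude. We set $\Pi=I-vv^\top$ and $z=\langle v,x\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Note that $\log(ed)\le m\le d$.

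If $w$ is $s$-sparse and $\Delta$ is $2s$-sparse, then

$$\|H_s(a)-w\|\le2\|a-w\|_{(2s)},\qquad \|B\Delta\|_{(2s)}\le\|B\|_{(4s)}\|\Delta\|.\tag{2}$$

For the first inequality, let $T$ be the union of the supports of $H_s(a)$ and $w$, and note that $H_s(a)$ is a best $s$-sparse approximation of $a_T$.

We use two standard bounds. They follow from Gaussian concentration and Bernstein's inequality, respectively, by a union bound over supports and nets [18].

**(F1)** If $g\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq I_d$, then $\mathbb E\|g\|_{(2s)}^2\le Cm$.

**(F2)** Let $(x_i,b_i)$ be i.i.d. pairs with $x_i\sim\mathcal N(0,I_d)$ and $|b_i|\le1$, and let $B=N^{-1}\sum_{i\le N} b_i(x_ix_i^\top-I)$. If $1\le k\le d$ and $N\ge k\log(ed/k)$, then with probability at least $0.99$,
$$\|B-\mathbb EB\|_{(k)}\le C_0\sqrt{k\log(ed/k)/N}.$$

The algorithms use a small absolute constant $\eta$, fixed in Appendix B, and $\delta=\eta^3/60$. Large constants $C_1,C_2$ are chosen next. The constants in sample size conditions are chosen last.

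## IV. Sparse heteroscedastic regression

In this section $w^*$ is $s$-sparse and $f^*$ is arbitrary. AnWIT has an initialization stage and a descent stage, which use disjoint samples. The only model parameter it needs is $s$.

### A. Initialization

We call $u$ an *anchor* if
$$\|u\|\le2\qquad\text{and}\qquad\|uu^\top-vv^\top\|_{(4s)}\le7\delta .$$
An anchor need not be close to $v$. If $v$ is spread over very many coordinates, the zero vector is an anchor.

The cost of finding an anchor depends on the *head size* $k(v)$. This is the least $k\ge0$ such that zeroing the $k$ largest entries of $v$ in magnitude leaves a vector $v'$ with $\|v'\|_{(4s)}\le\delta$. The remaining squared entries are at most $1/(k+1)$, so

$$k(v)\le\lceil4s/\delta^2\rceil\quad\text{for every unit vector }v.\tag{3}$$

**Algorithm 1 (AnWIT: Initialization).** Take two batches of $N=\lfloor n/4\rfloor$ samples.

1. On the first batch $(X,y)$, start from $w=0$ and iterate $w\leftarrow H_s(w+X^\top(y-Xw)/N)$ in rounds of $\lceil\log_2n\rceil$ steps. Stop after the first round that fails to halve $\|y-Xw\|$. Call the result $w^0$, and set $\hat\sigma=\|y-Xw^0\|/\sqrt N$.
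2. On the second batch, define
$$M=\frac{2\sqrt2}{N}\sum_i\cos\!\Big(\frac{y_i-\langle w^0,x_i\rangle}{\hat\sigma}\Big)(I-x_ix_i^\top).$$
3. If $n\ge C_2d$, set $A=[d]$. Otherwise set $A=\{j:M_{jj}\ge2\tau\}$, where $\tau=3C_0\sqrt{\log(ed)/N}$.
4. Let $u$ be a top eigenvector of $M_{AA}$, scaled so that $\|u\|^2$ is the positive part of the top eigenvalue. Output $(w^0,\hat\sigma,u)$.

The *exhaustive variant* replaces steps 3 and 4 by minimizing $\|M-uu^\top\|_{(4s)}$ over $\|u\|\le1$.

**Theorem IV.1.** *Suppose that*
$$n\ge C\min\{m+k(v)^2\log(ed),\ d\}.\tag{4}$$
*With probability at least $0.95$, Algorithm 1 outputs an anchor $u$, and*
$$\|w^0-w^*\|+|\hat\sigma-\sigma|\le C_3\,\sigma\sqrt{m/n}\tag{5}$$
*for an absolute constant $C_3$. For the exhaustive variant, and for (5) alone, the condition $n\ge Cm$ suffices.*

The proof is in Appendix A. On the event of the theorem, step 1 takes $O(nd\log(n+\|w^*\|/\sigma))$ operations. The other steps take $O(nd+n|A|^2)$ operations and one eigenvector computation.

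### B. Descent to the optimal error

The descent halves the error at each iteration. Later iterations need more precision and receive more samples, so sample splitting costs only a constant factor.

**Algorithm 2 (AnWIT: Descent).**

1. Divide $w^0$ and the remaining responses by $\hat\sigma$. Set $\Lambda=\log(en/m)$, $R=n^{-1/2}+\Lambda m/n$ and $\rho_j=2^{-j}\eta^3$. Let $J$ be the largest integer with $\rho_J\ge C_1R$.
2. For $j=0,\dots,J-1$, take $N_j=\lfloor(n/5)2^{-(J-j)/2}\rfloor$ fresh samples. With $h=\rho_j/\eta$ and $r_i=y_i-\langle w^j,x_i\rangle$, compute
$$g=\frac{\sqrt{\pi/2}}{N_j}\sum_i\frac{r_i}{h}e^{-r_i^2/(2h^2)}x_i,\qquad \ell=\frac1{N_j}\sum_ir_i\langle u,x_i\rangle,$$
and set $w^{j+1}=H_s(w^j+g+\ell u)$.
3. Output $\hat w=\hat\sigma w^J$.

The batches contain at most $n/2$ samples in total, and the running time is $O(nd)$.

**Theorem IV.2.** *Suppose that (4) holds, or that $n\ge Cm$ and the exhaustive variant is used. With probability at least $0.9$,*
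$$\|\hat w-w^*\|\le C\sigma\Big(\frac1{\sqrt n}+\frac mn\log\frac{en}m\Big).$$

The proof is in Appendix B. By (3), condition (4) holds for every $f^*$ when $n\ge C\min\{s^2\log(ed),d\}$.

### C. Noise directions with power-law decay

Suppose that the $j$th largest squared entry of $v$ is at most $Bj^{-\alpha}$, where $\alpha>1$. The entries after the first $k$ then have total squared mass at most $Bk^{1-\alpha}/(\alpha-1)$. Hence $k(v)$ is bounded in terms of $B$ and $\alpha$. At the other extreme, $k(v)=0$ if $\|v\|_\infty\le\delta/(2\sqrt s)$.

**Corollary IV.3.** *In either case, AnWIT attains the error of Theorem IV.2 in polynomial time whenever $n\ge C'm$. In the first case, $C'$ depends on $B$ and $\alpha$.*

## V. Sparse noise directions

The logarithm in Theorem IV.2 comes from noisy samples whose residuals are small by chance. If $f^*$ is $s$-sparse, we can refine $u$ together with $w$ and exclude these samples with a second window.

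For $\omega\sim\mathcal N(0,1)$, let $\kappa_1=\mathbb E[\omega^2(1+\omega^2)^{-1/2}]$ and $\kappa_2=\mathbb E[\omega^2(1+\omega^2)^{-3/2}]$.

**Algorithm 3 (Joint AnWIT: Descent).** Run Algorithm 2 with $\Lambda=1$, starting from $u^0=H_s(u)/\|H_s(u)\|$, and with the following update.

1. Set $a_i=r_i/h$, $b_i=\langle u^j,x_i\rangle/h$ and $K_i=e^{-(a_i^2+b_i^2)/2}$.
2. Compute
$$g_1=\frac{\sum_ia_iK_ix_i}{\kappa_1N_j},\qquad g_2=\frac{\sum_ib_iK_ix_i}{\kappa_2N_j},\qquad \ell=\frac{\sum_ir_i\langle u^j,x_i\rangle}{N_j}.$$
3. Set $w^{j+1}=H_s(w^j+g_1+\ell u^j)$ and $u^{j+1}=H_s(u^j-g_2)/\|H_s(u^j-g_2)\|$.

**Theorem V.1.** *Let $w^*$ and $f^*$ be $s$-sparse. Under the sample size conditions of Theorem IV.2, with probability at least $0.9$, Joint AnWIT satisfies*
$$\|\hat w-w^*\|\le C\sigma\Big(\frac1{\sqrt n}+\frac mn\Big).$$
*In particular, for arbitrary $w^*,f^*$ and $n\ge Cd$, squared error $C\sigma^2(1/n+d^2/n^2)$ is attainable in polynomial time.*

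The proof is in Appendix B.

## VI. Lower bounds

### A. Statistical limits

**Theorem VI.1.** *Let $n\ge m$, and let $\hat w$ be any estimator.*

*(a) For $f^*=e_d$, there is an $s$-sparse $w^*$ such that, with probability at least $1/4$,*
$$\|\hat w-w^*\|\ge c\,(n^{-1/2}+m/n).$$

*(b) If $d\ge Cn$, there are an $s$-sparse $w^*$ and a nonzero $f^*$ such that, with probability at least $1/4$,*
$$\|\hat w-w^*\|\ge c\,\sigma\Big(\frac1{\sqrt n}+\frac mn\log\frac{en}m\Big).$$

The proof is in Appendix C. Part (a) shows that Theorem V.1 is optimal even among estimators that know $f^*$. Part (b) shows that the logarithm in Theorem IV.2 is necessary in high dimensions.

### B. Computational limits

An SQ algorithm accesses the distribution through the oracle $\mathrm{VSTAT}(n)$, which models the precision of $n$ samples [13]. Given a query $q(x,y)\in[0,1]$ with mean $p$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

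**Theorem VI.2.** *Let $n\ge s$ and $1\le L\le\frac1{512}\min\{s/\sqrt n,\ d/n\}$. Suppose that a randomized algorithm makes at most $Q$ adaptive queries to $\mathrm{VSTAT}(n)$. Suppose also that, for all $s$-sparse $w^*,f^*$ with $\|f^*\|=1$, its output satisfies*
$$\|\hat w-w^*\|^2<\frac{s}{512\,nL}$$
*with probability at least $2/3$. Then $Q+1\ge c\,n^{-5}e^L$.*

For large $d$ and $s\le n\le\min\{s^2,d\}/\log^5d$, we may take $L=\log^2d$. Squared error below $s/(512\,n\log^2d)$ then requires $d^{\Omega(\log d)}$ queries.

The hard instances are as follows. Draw $v$ uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. For $0<t\le1$, let $\mathsf P_v$ be model (1) with $f^*=v$ and $w^*=tv$, so that
$$y=(\epsilon+t)\langle v,x\rangle.$$
Let $\mathsf P_0$ have the same marginals for $x$ and $y$, with the two independent. These instances are also hard for low-degree tests.

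**Theorem VI.3.** *Let $d\ge s^3\geq 8$, $n\ge s\log d$, $t^2=s\log d/(12n)$, and let $D$ be an integer with $1\le D\le s^2/(2n)$. Let $F$ be a polynomial of degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are square-integrable functions of $y_1,\dots,y_n$. Then*
$$\big|\mathbb E_v\mathbb E_{\mathsf P_v^n}F-\mathbb E_{\mathsf P_0^n}F\big|\le Cd^{-1/12}\big(\operatorname{Var}_{\mathsf P_0^n}F\big)^{1/2}.$$

Both proofs are in Appendix D.

An estimator with error at most $t/2$ from half of the samples would solve this testing problem. Its normalized output $u$ would satisfy $\langle u,v\rangle^2\ge3/4$. On the other half, the statistic $y^2(\langle u,x\rangle^2-1)$ has bounded variance, mean at least $3/2$ under $\mathsf P_v$, and mean zero under $\mathsf P_0$. Theorem VI.3 is therefore evidence that the ordinary rate (5) is optimal up to a constant for efficient estimators in this regime.

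## VII. Discussion

The fast rate of heteroscedastic regression extends to sparse signals, even when the variance function cannot be learned. Efficient estimation undergoes a transition near $n=\min\{s^2,d\}$. For $d\gg s^2$, the squared error drops there from about $s/n$ to about $1/n$.

Our computational lower bounds concern SQ algorithms and low-degree tests, and do not rule out all polynomial-time algorithms. A reduction from a standard average-case problem remains open. We have also not determined the exact logarithmic factor for unrestricted $f^*$ when $s\ll d\lesssim n$. Finally, our analysis uses the Gaussian design, and it would be useful to relax this assumption.

## Appendix A. Initialization

We prove Theorem IV.1 using the supplementary lemmas of Appendix E.

**The pilot estimate.** Let $\xi=y-Xw^*$ on the first batch. For $n\ge Cm$, each of the following holds with probability at least $0.99$:
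$$\Big\|\frac{X^\top X}N-I\Big\|_{(4s)}\le\frac14,\qquad \Big\|\frac{X^\top\xi}N\Big\|_{(2s)}\le C\sigma\sqrt{\frac mn},\qquad \Big|\frac{\|\xi\|}{\sqrt N}-\sigma\Big|\le\frac{C\sigma}{\sqrt n}.$$
They follow from (F2), from Lemma E.2 with Markov's inequality, and from Chebyshev's inequality, respectively.

For an iterate $w$, put $D=\|w-w^*\|$ and $E=\|y-Xw\|/\sqrt N$. Then
$$E\ge D/2-2\sigma,\qquad |E-\sigma|\le2D+C\sigma/\sqrt n.\tag{6}$$
By (2), one step takes $D$ to at most $D/2+C\sigma\sqrt{m/n}$. One round therefore takes it to at most $D/n+C\sigma\sqrt{m/n}$.

By (6), a round that starts with $D\ge40\sigma$ halves $E$, and a round that starts with $D\le\sigma/20$ does not. The procedure thus stops within $O(\log(n+\|w^*\|/\sigma))$ steps, with $D\le40\sigma/n+C\sigma\sqrt{m/n}$. Together with (6), this proves (5).

**The mean of $M$.** Condition on the first batch, and measure $w^*,w^0,\sigma$ in units of $\hat\sigma$. With $\Delta=w^*-w^0$, we have $\|\Delta\|+|\sigma-1|\le C\sqrt{m/n}$. Lemma E.1 with $\lambda=1$ and $b=\Delta$ gives
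$$\bar M:=\mathbb EM=\frac{2\sqrt2\,e^{-\Delta^\top\Sigma\Delta/2}}{\sqrt{1+\sigma^2}}\Big(\frac{\sigma^2}{1+\sigma^2}vv^\top+\Sigma\Delta\Delta^\top\Sigma\Big),\qquad 0\preceq\Sigma\preceq I.$$
This equals $vv^\top$ when $\sigma=1$ and $\Delta=0$. For $n\ge Cm$, it follows that
$$\|\bar M-vv^\top\|\le\delta,\qquad\bar M\succeq\tfrac12vv^\top,\qquad\operatorname{tr}\bar M\le2.\tag{7}$$

**The exhaustive variant.** By (F2) and (7), $\|M-vv^\top\|_{(4s)}\le2\delta$ with probability at least $0.99$. Since $v$ is feasible, the minimizer satisfies $\|uu^\top-vv^\top\|_{(4s)}\le4\delta$.

**The efficient variant.** We claim that, with probability at least $0.98$,
$$\|(M-\bar M)_{AA}\|\le\delta,\qquad\|v-v_A\|_{(4s)}\le\sqrt2\,\delta.\tag{8}$$
If $n\ge C_2d$, then $A=[d]$ and the claim follows from (F2).

Otherwise, (4) gives $n\ge C(m+k(v)^2\log(ed))$. By (F2) with $k=1$, every diagonal entry of $M-\bar M$ is at most $\tau$ in magnitude. Each $j\in A$ then has $\bar M_{jj}\ge\tau$, so $|A|\le2/\tau$ by (7). Applying (F2) with $k=\min\{\lceil2/\tau\rceil,d\}$ gives
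$$\|(M-\bar M)_{AA}\|\le C\sqrt\tau\le\delta.$$
Each $j\notin A$ has $\bar M_{jj}\le3\tau$, and hence $v_j^2\le6\tau$. Treating the $k(v)$ largest entries separately, we get
$$\|v-v_A\|_{(4s)}^2\le6k(v)\tau+\delta^2\le2\delta^2.$$
This proves (8).

By (7) and (8), $\|M_{AA}-v_Av_A^\top\|\le2\delta$. The matrix $uu^\top$ is a closest positive semidefinite matrix of rank at most one to $M_{AA}$ in operator norm. Thus $\|uu^\top-v_Av_A^\top\|\le4\delta$. This gives $\|u\|\le2$ and
$$\|uu^\top-vv^\top\|_{(4s)}\le4\delta+2\|v-v_A\|_{(4s)}\le7\delta.\qquad\blacksquare$$

## Appendix B. Descent

We continue to work in units of $\hat\sigma$. Consider one iteration with $N$ fresh samples, an $s$-sparse current estimate $w$, and $\Delta=w^*-w$. Assume that
$$\|\Delta\|\le\rho\le\eta^3,\qquad|\sigma-1|\le\eta^3,\qquad h=\rho/\eta.\tag{9}$$
The residual is $r=\langle\Delta,x\rangle+\sigma\epsilon z$. In the bounds on expectations below, the constants do not depend on $\eta$. Once $\eta$ is fixed, we absorb it into the constants in the failure probabilities.

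**Lemma B.1.** *If (9) holds and $u$ is an anchor, the update of Algorithm 2 satisfies $\|w^+-w^*\|\le\rho/2$, except with probability at most*
$$C\,\frac{1+m\rho\log(e/\rho)}{N\rho^2}.$$

*Proof.* For $\omega\sim\mathcal N(0,1)$, we have $ae^{-a^2/2}=\mathbb E[\omega\sin(\omega a)]$. Put $q=(h^2+\sigma^2\omega^2)^{1/2}$ and $\Sigma=\Pi+(h/q)^2vv^\top$. Lemma E.1 with $\lambda=\omega/h$ and $b=\omega\Delta/h$ gives
$$\mathbb Eg=\sqrt{\pi/2}\;\mathbb E_\omega\Big[\frac{\omega^2}q\,e^{-\omega^2\Delta^\top\Sigma\Delta/(2h^2)}\,\Sigma\Big]\Delta.$$
Since $|\omega|\le2q$ and $h\le q$,
$$\Big|\frac{\omega^2}q-|\omega|\Big|\le2(h+|\sigma-1||\omega|),\qquad\frac{\omega^2}q\cdot\frac{h^2}{q^2}\le4h.$$
The exponential factor lies between $1-\eta^2\omega^2/2$ and $1$. As $h\le\eta^2$ and $\mathbb E|\omega|=\sqrt{2/\pi}$, we obtain, for small $\eta$,
$$\|\mathbb Eg-\Pi\Delta\|\le C\eta^2\rho\le\rho/100.$$

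Given $x$, the variable $r/h$ is Gaussian with standard deviation $\sigma|z|/h$. The function $a^2e^{-a^2}$ is bounded and integrable, so
$$\mathbb E\big[(r/h)^2e^{-r^2/h^2}\mid x\big]\le C\min\{1,h/|z|\}.$$
Lemma E.2 with $V=\operatorname{span}\{v,\Delta\}$ now gives
$$\mathbb E\|g-\mathbb Eg\|_{(2s)}^2\le\frac{Cm}N\,\mathbb E\big[(2+z^2)\min\{1,h/|z|\}\big]\le\frac{Cmh\log(e/h)}N.$$
Also, $\mathbb E\ell=\langle u,\Delta\rangle$ and $\operatorname{Var}\ell\le C/N$. Let $\zeta=g-\mathbb Eg+(\ell-\mathbb E\ell)u$. By Markov's inequality, $\|\zeta\|_{(2s)}\le\rho/100$ except with the stated probability.

Finally,
$$w+g+\ell u-w^*=(uu^\top-vv^\top)\Delta+(\mathbb Eg-\Pi\Delta)+\zeta.$$
By (2), the new error is at most $2(7\delta+1/50)\rho\le\rho/2$. ∎

**Lemma B.2.** *Suppose that (9) holds, $v$ is $s$-sparse, and $u$ is a unit vector with $\|u-v\|\le\rho$. The update of Algorithm 3 satisfies $\|w^+-w^*\|\le\rho/2$ and $\|u^+-v\|\le\rho/2$, except with probability at most $C(1+m\rho)/(N\rho^2)$.*

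*Proof.* Let $\omega_1,\omega_2$ be independent standard Gaussians. With $K=e^{-(a^2+b^2)/2}$,
$$aK=\mathbb E[\omega_1\sin(\omega_1a+\omega_2b)],\qquad bK=\mathbb E[\omega_2\sin(\omega_1a+\omega_2b)].$$
Define
$$p=\omega_1\Delta+\omega_2u,\quad q=(h^2+\sigma^2\omega_1^2)^{1/2},\quad T=\frac{\langle v,p\rangle}q,\quad W=\frac{\|\Pi p\|^2}{2h^2}+\frac{T^2}2.$$
Apply Lemma E.1 with scalar $\omega_1/h$ and vector $p/h$. For $l=1,2$, it gives
$$\kappa_l\,\mathbb Eg_l=\beta_{l1}\Pi\Delta+\beta_{l2}\Pi u+h^2\,\mathbb E[\omega_lq^{-2}Te^{-W}]\,v,\tag{10}$$
where $\beta_{ll'}=\mathbb E[\omega_l\omega_{l'}q^{-1}e^{-W}]$.

We have $|\omega_1|\le2q$. Since $\langle v,u\rangle\ge1/2$ and $\|\Delta\|\le1$, we also have $|\omega_2|\le2q(|T|+2)$. Therefore
$$|\omega_l|q^{-1}(1+|T|)e^{-W}\le Ce^{-T^2/4}.\tag{11}$$
Given $\omega_1$, the density of $T$ is at most $q$. The last term of (10) thus has norm at most
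$$Ch^2\,\mathbb E[q^{-1}e^{-T^2/4}]\le Ch^2\le C\eta\rho.$$

Now let $\eta\to0$ along any sequence of parameters satisfying the hypotheses, in any dimensions. For fixed $\omega_1\ne0$ and $\omega_2$,
$$q\to|\omega_1|,\qquad\langle v,p\rangle\to\omega_2,\qquad\|\Pi p\|/h\le\eta(|\omega_1|+|\omega_2|)\to0.$$
By (11), the integrand defining $\beta_{ll'}$ is dominated by $C|\omega_{l'}|$. Hence
$$\beta_{ll'}\to\mathbb E\big[\omega_l\omega_{l'}|\omega_1|^{-1}e^{-\omega_2^2/(2\omega_1^2)}\big].$$
Integrating out $\omega_2$ shows that this limit is $\kappa_l$ if $l=l'$ and zero otherwise. The sequence was arbitrary, so the convergence is uniform over the parameters. Since $\|\Pi\Delta\|,\|\Pi u\|\le\rho$, a small absolute constant $\eta$ ensures
$$\|\mathbb Eg_1-\Pi\Delta\|\le\rho/100,\qquad\|\mathbb Eg_2-\Pi u\|\le\rho/100.$$

For the fluctuations, use $(a^2+b^2)K^2\le Ce^{-b^2/2}$ and Lemma E.2 with $V=\operatorname{span}\{u,v,\Delta\}$:
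$$\mathbb E\|g_l-\mathbb Eg_l\|_{(2s)}^2\le\frac{Cm}N\,\mathbb E\big[(3+\langle u,x\rangle^2)e^{-\langle u,x\rangle^2/(2h^2)}\big]\le\frac{Cmh}N.$$
As before, $\operatorname{Var}\ell\le C/N$. Except with the stated probability, the centered part of each update has $\|\cdot\|_{(2s)}$-norm at most $\rho/100$.

Since $\|uu^\top-vv^\top\|\le2\rho$, the final identity in Lemma B.1 gives
$$\|w^+-w^*\|\le2(2\rho^2+\rho/50)\le\rho/2.$$
Moreover, $\|u-\Pi u-v\|=1-\langle u,v\rangle\le\rho^2/2$. Thresholding and normalization each cost a factor of at most two, so
$$\|u^+-v\|\le4(\rho^2/2+\rho/50)\le\rho/2.\qquad\blacksquare$$

**Proof of Theorems IV.2 and V.1.** Condition on the event of Theorem IV.1. For $n\ge Cm$, (5) implies (9) with $\rho=\rho_0$. Also $J\ge0$, because $R\le C\sqrt{m/n}$.

For Theorem V.1 we must check the starting direction. Let $S$ be the union of the supports of $v$ and $H_s(u)$. Replacing $v$ by $-v$ does not change the model, so assume $\langle u_S,v\rangle\ge0$. The matrix $u_Su_S^\top-vv^\top$ has rank at most two and nuclear norm $\|u_S-v\|\|u_S+v\|\ge\|u_S-v\|$. The anchor property gives $\|u_S-v\|\le14\delta$, and hence $\|u^0-v\|\le56\delta\le\rho_0$.

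Apply Lemma B.1 or B.2 successively, conditioning on earlier batches. Since $2^J\le\sqrt n$, we have $N_j\ge(n/10)2^{-(J-j)/2}$. Also $\rho_j\ge2^{J-j}C_1R\ge m/n$. In either algorithm, iteration $j$ therefore fails with probability at most
$$C\,2^{(J-j)/2}\Big(\frac1{n\rho_j^2}+\frac{m\Lambda}{n\rho_j}\Big)\le\frac C{C_1}\,2^{-(J-j)/2}.$$
For large $C_1$, these probabilities sum to at most $0.01$. If no iteration fails, the final error is at most $\rho_J<2C_1R$. Returning to the original units multiplies it by $\hat\sigma\le2\sigma$. ∎

## Appendix C. Statistical lower bounds

We prove Theorem VI.1 by bounding the two terms of each rate separately.

**The term $n^{-1/2}$.** Take $f^*=e_d$ and $w^*\in\{0,n^{-1/2}e_d\}$. The Kullback–Leibler divergence between the two laws of the data is $1/2$, so their total variation distance is at most $1/2$. Under one of them, the error is at least $n^{-1/2}/2$ with probability at least $1/4$.

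This proves the theorem when $m$ is bounded by a constant. We may therefore assume that $m$ is large.

**A packing.** Let $d_1=\lfloor d/2\rfloor$ and $s'=\min\{s,\lfloor d_1/8\rfloor\}$. The sparse Varshamov–Gilbert bound gives at least $\exp(cs'\log(ed_1/s'))$ subsets of $[d_1]$ of size $s'$ whose pairwise symmetric differences have size at least $s'/2$. Scale their indicators to have norm $t$. This yields at least $e^{c_0m}$ vectors that are $s$-sparse and $t/2$-separated.

Draw $w^*$ uniformly from this set. By Fano's inequality, the error is at least $t/4$ with probability at least $1/2$, provided that the mutual information between $w^*$ and the observations is at most $c_0m/4$.

Split the design as $(X_1,X_2)$, where $X_1$ contains the first $d_1$ columns. We support $f^*$ on the remaining $d_2=d-d_1$ coordinates. We will condition on side information that includes $X_2$ and is independent of $(w^*,X_1)$. Given it, the noise terms $\xi_i$ will be independent of each other and of $(w^*,X_1)$.

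Since $\langle w^*,x_i\rangle\sim\mathcal N(0,t^2)$, subadditivity of differential entropy gives, conditionally on the side information,
$$I(w^*;X_1,y)\le\sum_{i=1}^n\big[\operatorname{ent}(\xi_i+tG)-\operatorname{ent}(\xi_i)\big].\tag{12}$$
Here $G$ is an independent standard Gaussian.

**Part (a).** Take $f^*=e_d$ and condition on $X_2$, so that $\xi_i\sim\mathcal N(0,x_{id}^2)$. The expectation of the right side of (12) is
$$\frac n2\,\mathbb E\log\Big(1+\frac{t^2}{z^2}\Big)\le\frac n{2\sqrt{2\pi}}\int_{\mathbb R}\log\Big(1+\frac{t^2}{z^2}\Big)dz=\sqrt{\pi/2}\;nt.$$
Choosing $t=cm/n$ proves (a).

**Part (b).** Draw $f^*$ from $\mathcal N(0,I_{d_2}/d_2)$ on the last $d_2$ coordinates. Given $X_2$, the vector $X_2f^*$ is Gaussian with covariance $X_2X_2^\top/d_2$. For $d\ge Cn$, this covariance is at least $I_n/4$ with probability at least $0.9$, by (F2) applied to the columns of $X_2$.

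On that event, represent $X_2f^*$ as $b+G'/2$, where $G'\sim\mathcal N(0,I_n)$ is independent of $b$. Reveal $b$ to the estimator. Given $(X_2,b)$, the variables $\xi_i=\epsilon_i(b_i+G_i'/2)$ are independent. By Lemma E.3, the right side of (12) is at most $Cnt/\log(1/t)$.

Take $t=c_1(m/n)\log(en/m)$. Then $t\le2c_1\sqrt{m/n}$, so $\log(1/t)\ge\frac12\log(en/m)$ for small $c_1$. The information is at most $2Cc_1m\le c_0m/4$.

The error is thus at least $t/4$ with probability at least $0.45$. By Markov's inequality, $\|f^*\|>3$ has probability at most $1/9$. Averaging gives a fixed pair $(w^*,f^*)$ with $0<\|f^*\|\le3$ for which the error is at least $t/4$ with probability at least $1/4$. ∎

## Appendix D. Computational lower bounds

Let $\mathsf h_j$ be the orthonormal Hermite polynomials. For $y=(\epsilon+t)z$, define
$$\zeta_j(y)=\mathbb E[\mathsf h_j(z)\mid y],\qquad\lambda_j^2=\mathbb E\,\zeta_j(y)^2\le1.$$
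Given $|z|$, the ratio $y/|z|$ is a unit-variance Gaussian observation of $t\operatorname{sign}(z)$. Hence $\mathbb E[z\mid y,|z|]=|z|\tanh(ty/|z|)$, which is at most $t|y|$ in magnitude. It follows that
$$\lambda_1^2\le t^2\,\mathbb Ey^2\le2t^2.\tag{13}$$

Let $v,v'$ be independent draws from the prior, and let $K$ be the size of the intersection of their supports. Hoeffding's comparison between sampling with and without replacement [19] gives
$$\mathbb E\,a^K\le\exp\big((a-1)s^2/d\big)\qquad(a\ge1).\tag{14}$$

### Proof of Theorem VI.2

Set $t^2=s/(128nL)$ and $\gamma=(128n)^{-1/2}$.

**Overlaps.** The quantity $s\langle v,v'\rangle$ is a sum of $K$ independent signs. By (14), $\mathbb Ee^{\mu s\langle v,v'\rangle}\le e^{\mu^2s^2/d}$ for $|\mu|\le1$. Taking $\mu=\min\{1,\gamma d/(2s)\}$ gives
$$\mathbb P(|\langle v,v'\rangle|>\gamma)\le2e^{-\min\{s\gamma/2,\ d\gamma^2/4\}}\le2e^{-L}.\tag{15}$$
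By symmetry, this also holds for each fixed $v$.

**Smoothing.** Let $\tilde{\mathsf P}_v$ be the law of $(x,(\epsilon+t)z')$, where $z'=\theta z+\sqrt{1-\theta^2}\,G$ and $0<\theta<1$. The total variation distance between $\mathcal N(tz,z^2)$ and $\mathcal N(tz',z'^2)$ is at most $C\min\{1,|z'/z-1|\}$. Therefore
$$d_{\rm TV}(\mathsf P_v,\tilde{\mathsf P}_v)\le C\,\mathbb E|z'/z-1|^{1/2}\le C(1-\theta^2)^{1/4}.$$
Choose $1-\theta^2=cn^{-4}$, so that this distance is at most $1/(2n)$.

By Mehler's formula, the following expansion holds in $L^2(\mathsf P_0)$:
$$\frac{d\tilde{\mathsf P}_v}{d\mathsf P_0}=1+\theta\zeta_1(y)\langle v,x\rangle+U_v,\qquad U_v=\sum_{j\ge2}\theta^j\zeta_j(y)\,\mathsf h_j(\langle v,x\rangle).$$
Write $\mathbb E_0$ for expectation under $\mathsf P_0$. Then
$$\mathbb E_0[U_vU_{v'}]=\sum_{j\ge2}\theta^{2j}\lambda_j^2\langle v,v'\rangle^j.$$
This is at most $2\gamma^2$ in magnitude when $|\langle v,v'\rangle|\le\gamma$, and at most $Cn^4$ always.

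**One query.** Fix a query $q$, with mean $p_0$ and variance $V$ under $\mathsf P_0$, and mean $p_v$ under $\mathsf P_v$. Call $v$ *exposed* if $p_0$ is not a valid answer under $\mathsf P_v$.

For an exposed $v$, the gap $\beta=|p_v-p_0|$ satisfies $\beta>1/n$ and $n\beta^2>p_v(1-p_v)$. Hence
$$V\le p_0(1-p_0)\le p_v(1-p_v)+\beta\le2n\beta^2.$$
After smoothing, the gap is still at least $\beta/2\ge\sqrt{V/(8n)}$. It is also nonzero, so $V>0$.

Put $a=\theta\,\mathbb E_0[(q-p_0)\zeta_1(y)x]$. By (13) and Cauchy–Schwarz, $\|a\|^2\le2t^2V$. Every exposed $v$ satisfies at least one of
$$|\langle a,v\rangle|\ge\sqrt{V/(32n)},\qquad|\mathbb E_0[(q-p_0)U_v]|\ge\sqrt{V/(32n)}.$$
By Hoeffding's inequality for the signs of $v$, the first event has probability at most $2e^{-s/(128nt^2)}=2e^{-L}$.

Let $\mathcal A$ be the second event, and suppose that it has positive probability. Average $U_v$ over $\mathcal A$, with signs chosen to make each correlation with $q-p_0$ positive. Cauchy–Schwarz and (15) give
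$$\frac1{32n}\le\mathbb E\big[\,|\mathbb E_0U_vU_{v'}|\ \big|\ v,v'\in\mathcal A\big]\le\frac1{64n}+\frac{Cn^4e^{-L}}{\mathbb P(\mathcal A)}.$$
Thus each query exposes a set of probability at most $Cn^5e^{-L}$.

**All queries.** Let the oracle answer $p_0$ whenever this is valid. Fix the algorithm's randomness, and consider the run in which every answer is the mean under $\mathsf P_0$. Unless one of its queries exposes $v$, the run under $\mathsf P_v$ is identical and has the same output $\hat w_0$.

If $tv$ and $tv'$ are both at distance less than $t/2$ from $\hat w_0$, then $\langle v,v'\rangle>1/2$. By (15), the set of such $v$ has probability at most $2e^{-L}$. Since $t^2/4=s/(512nL)$, the average success probability is at most $C(Q+1)n^5e^{-L}$. It must be at least $2/3$, which proves the theorem. ∎

### Proof of Theorem VI.3

Expanding $F$ in Hermite polynomials gives $\mathbb E_v\mathbb E_{\mathsf P_v^n}F=\mathbb E_{\mathsf P_0^n}[F\mathcal L]$, where
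$$\mathcal L=\mathbb E_v\sum_{j_1+\dots+j_n\le D}\ \prod_{i=1}^n\zeta_{j_i}(y_i)\,\mathsf h_{j_i}(\langle v,x_i\rangle).$$
Let $\Phi(a)$ be the power series $(\sum_j\lambda_j^2a^j)^n$ truncated at degree $D$. Its coefficients are nonnegative. Under $\mathsf P_0^n$, the function $\mathcal L$ has mean one and
$$\mathbb E\mathcal L^2=\mathbb E\,\Phi(\langle v,v'\rangle)\le\mathbb E\,\Phi(K/s).$$

By (13), $\Phi(a)\le\exp(2nt^2a+2na^2)$ for $0\le a\le1/2$. Since $D\le s^2/(2n)\le s/2$, this gives $\Phi(K/s)\le(ed^{1/6})^K$ for $K\le D$. For $K>D$,
$$\Phi(K/s)\le(K/D)^D\,\Phi(D/s)\le(e^2d^{1/6})^K.$$
By (14) and $s^2/d\le d^{-1/3}$,
$$\mathbb E\mathcal L^2\le\exp(e^2d^{-1/6})\le1+Cd^{-1/6}.$$
Cauchy–Schwarz applied to the covariance of $F$ and $\mathcal L$ completes the proof. ∎

## Appendix E. Supplementary lemmas

**Lemma E.1.** *For $\lambda\in\mathbb R$ and $b\in\mathbb R^d$, let $\vartheta=\lambda\sigma\epsilon z+\langle b,x\rangle$, and set*
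$$\Sigma=\Pi+\frac{vv^\top}{1+\lambda^2\sigma^2},\qquad\chi=\frac{e^{-b^\top\Sigma b/2}}{\sqrt{1+\lambda^2\sigma^2}}.$$
*Then*
$$\mathbb E[x\sin\vartheta]=\chi\Sigma b,\qquad\mathbb E[(I-xx^\top)\cos\vartheta]=\chi(I-\Sigma+\Sigma bb^\top\Sigma).$$

*Proof.* Averaging $e^{i\vartheta}$ over $\epsilon$ gives $e^{-\lambda^2\sigma^2z^2/2}e^{i\langle b,x\rangle}$. The first factor turns the standard Gaussian density into $(1+\lambda^2\sigma^2)^{-1/2}$ times the density of $\mathcal N(0,\Sigma)$. Hence $\mathbb Ee^{i\vartheta}=\chi$. Differentiate once and twice in $b$. ∎

**Lemma E.2.** *Let $x_V$ be the projection of $x$ onto a fixed subspace $V$, and let $b$ be a scalar function of $(x_V,\epsilon)$. The average $\hat g=N^{-1}\sum_ib_ix_i$ of independent copies satisfies*
$$\mathbb E\|\hat g-\mathbb E\hat g\|_{(2s)}^2\le\frac{Cm}N\,\mathbb E\big[b^2(1+\|x_V\|^2)\big].$$

*Proof.* The component of $\hat g$ in $V$ has total variance at most $N^{-1}\mathbb E[b^2\|x_V\|^2]$. Given the $b_i$, its component in $V^\perp$ is a centered Gaussian with covariance at most $(N^{-2}\sum_ib_i^2)I$. Apply (F1) and the triangle inequality. ∎

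**Lemma E.3.** *Let $Z\sim\mathcal N(b,1/4)$ and $\epsilon,G\sim\mathcal N(0,1)$ be independent. For all $b\in\mathbb R$ and $0<t\le1/2$,*
$$\operatorname{ent}(\epsilon Z+tG)-\operatorname{ent}(\epsilon Z)\le\frac{Ct}{\log(1/t)}.$$

*Proof.* The variable $\epsilon Z$ has finite variance and finite entropy. By the integrated de Bruijn identity [20], the left side equals $\int_0^t\tau\,\mathcal I(\tau)\,d\tau$. Here $\mathcal I(\tau)=\int(p')^2/p$, and $p$ is the density of $\epsilon Z+\tau G$. It suffices to prove
$$\mathcal I(\tau)\le\frac C{\tau\log(1/\tau)}\qquad(0<\tau\le1/2).\tag{16}$$

Let $S^2=Z^2+\tau^2$, and let $\phi_S$ be the density of $\mathcal N(0,S^2)$. Split $p=\mathbb E\phi_S$ as $p_1+p_2$, according to whether $|Z|\le1$ or $|Z|>1$. By Cauchy–Schwarz,
$$\frac{(p')^2}p\le\frac{(p_1')^2}{p_1}+\frac{(p_2')^2}{p_2}.$$
Again by Cauchy–Schwarz, each term on the right is at most the expectation of $y^2S^{-4}\phi_S(y)$ over the corresponding event. The integral of the second term is therefore at most $1$. The integral of the first over $|y|\ge1$ is at most $\mathbb E\int y^4S^{-4}\phi_S(y)\,dy=3$.

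It remains to treat $p_1$ on $|y|\le1$. Let $\pi_+$ and $\pi_-$ be the maximum and minimum of the density of $Z$ on $[-1,1]$. Uniformly in $b$,
$$\pi_+^2/\pi_-\le C\exp\big(2(|b|+1)^2-4(|b|-1)_+^2\big)\le C.$$
Using $e^{-a^2/2}\le C(1+a^2)^{-3/2}$, we get
$$|p_1'(y)|\le C\pi_+|y|\int_{\mathbb R}\frac{dz}{(z^2+\tau^2+y^2)^{3/2}}\le\frac{C\pi_+}{\sqrt{\tau^2+y^2}}.$$
Integrating over $z\in[1/2,1]$ gives $p_1(y)\ge c\pi_-$ for $|y|\le1$. Integrating over $z\in[\sqrt\tau,1]$ gives $p_1(y)\ge c\pi_-\log(1/\tau)$ for $|y|\le\sqrt\tau$. Splitting the integral at $|y|=\sqrt\tau$ yields
$$\int_{-1}^1\frac{(p_1')^2}{p_1}\le\frac C{\tau\log(1/\tau)}+\frac C{\sqrt\tau},$$
which proves (16). ∎
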